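\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,enumitem}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\renewcommand{\O}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Global convergence of SGD from sampling noise]{Stochastic gradient descent with sampling noise only\\{\small Global convergence for deep sigmoid networks on finite training sets}}
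\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees that stochastic gradient descent (SGD) finds a global minimum from an arbitrary initialization usually assume noise which can move the iterate in every direction. When we sample from a finite training set with exact labels, only finitely many steps are available, and each of them reduces the loss on its own sample. We show that this noise suffices to train sigmoid networks of any depth on realizable regression problems.

Suppose that the training set is large, that the weights are confined to a large ball, and that the neurons of each layer have distinct learning rates, which are small and constant in time. Then from every initialization, the risk almost surely ends up below a prescribed tolerance. If the network has no neurons to spare, SGD converges to the target at an exponential rate. This holds although the landscape may contain non-degenerate spurious local minima. If the $n$ samples are reshuffled in epochs instead of being drawn independently, the result remains true for learning rates above $C/n$, and in general it fails below $c/n$. The main tool is the Ax--Schanuel theorem, applied on the hypersurface where the residual changes sign.
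\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A common explanation for the success of SGD in deep learning is that its noise carries the iterates out of bad local minima. Wojtowytsch \cite{Woj} turned this explanation into a theorem. If the variance of the noise is proportional to the loss, then global minima absorb the iterates while other minima do not. Under suitable conditions on the landscape, SGD with a constant learning rate then converges globally. The theorem assumes noise which is unbounded and omni-directional, and an example in \cite{Woj} shows that bounded noise may leave SGD in the wrong well forever.

Three of the questions which conclude \cite{Woj} are whether realistic noise can replace this assumption, whether actual networks admit such results, and whether passing through the data in epochs differs from sampling independently. We address these together.

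Our model is a fully connected logistic network (the student) with input dimension at least two and any number of hidden layers of width at least three. All layers are trained. The labels are the exact values of an arbitrary non-constant function which the student can represent (the teacher). The $n$ inputs are drawn from a distribution whose support is compact and contains a ball. We confine the weights to a large ball and give the neurons of a layer distinct learning rates, which may be arbitrarily close to a common value $\eta$. For large $n$ and small $\eta$, we prove the following.

\begin{enumerate}
\item With independent sampling and from every initialization, the population risk almost surely ends up below a given tolerance. If no narrower network represents the teacher, the iterates converge to a global minimizer at an exponential rate. The thresholds for $n$ and $\eta$ do not depend on each other.
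\item The same is true with reshuffling, provided that $n\eta$ is large.
\item For every student and teacher, there are admissible input distributions which create a non-degenerate spurious local minimum. It traps full batch gradient descent, and it traps reshuffled SGD if $n\eta$ is small.
\end{enumerate}

These are Corollary \ref{corollary global} and Theorem \ref{theorem random pass}. The underlying Theorem \ref{theorem global} also covers SGD with equal learning rates and no confinement. In that case, the only other possible outcomes are that the weights become large or that neurons become nearly identical.

The mechanism is not a single large jump, but a long sequence of favorable samples. The difficulty is to show that such a sequence exists. A sample $x$ moves the parameters in the direction $-r(x)\,\nabla_\theta h(x)$, where $h$ is the network and $r$ is the residual, and we cannot choose the sign of $r(x)$. We use two observations.

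\begin{itemize}
\item Inputs on opposite sides of the nodal set $\{r=0\}$ move the parameters in nearly opposite directions. Thus both directions $\pm\nabla_\theta h(x)$ are available when $x$ is a nodal point.
\item The gradients at nodal points typically span the entire parameter space. By the Ax--Schanuel theorem, the neurons of student and teacher can satisfy essentially one algebraic relation on a hypersurface. On the nodal set this relation is $r=0$, which leaves no room for a linear relation between the components of $\nabla_\theta h$.
\end{itemize}

Our results are qualitative. We give no bound on the required sample size, so they do not cover the regime of more parameters than data points. As in \cite{Woj}, the time before convergence sets in may be extremely long.

Section \ref{section landscapes} describes the landscape and the noise. Section \ref{section sgd} contains the convergence results. The three longer proofs are given in the appendices.

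\subsection{Context}

Guarantees for reaching a global minimum of a non-convex loss mostly belong to one of two groups.

\begin{itemize}
\item The trajectory is shown or assumed to stay where the landscape is benign. This includes results under \L{}ojasiewicz inequalities \cite{BBM,AL} and for very wide networks with random initialization \cite{ALS,Du}. Noise is not what drives convergence there.
\item The noise is assumed to be rich enough to leave every well. Besides \cite{Woj}, this includes the large deviation estimates of \cite{AIMM} for the global convergence time. In general, constant step SGD on a finite sum can have several disjoint absorbing sets \cite{SZ}.
\end{itemize}

Our argument follows the plan of \cite{Woj}: we show that an absorbing neighborhood of a minimizer is reached with uniformly positive probability. The new part is that this is proved for the noise which the data produce.

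Sigmoidal teacher--student problems have been studied extensively for one hidden layer in high-dimensional limits \cite{SS,Goldt}. Spurious local minima of networks are well documented \cite{FA,Safran}.

The closest work on reachability is that of Zhao, Luo and Zhang \cite{ZLZ}. They study the orbits of the fields $\pm\nabla_\theta h(\cdot,x)$, which amounts to choosing the labels freely. For generic two-layer networks, they show that all invariant manifolds come from symmetries. We treat any depth and fixed labels, so that each field can be followed in one direction only. That SGD can be attracted to sets of identical neurons was observed in \cite{CKYG}.

Linear independence of sigmoidal neurons is classically proved by examining complex poles \cite{Sus,Fuk,Fef,VB}. We use that argument within one layer. We use Ax's theorem \cite{Ax} to separate the layers and to work on the nodal set.

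For convex problems, reshuffling compares favorably with independent sampling \cite{MKR,Liu}. An example with two affine losses, in which reshuffling confines a process that would otherwise diffuse, appears in \cite[Appendix J]{Li}. The negative half of our comparison rests on the same cancellation over an epoch.

\subsection{Notation and conventions}

Analytic means real-analytic. Fields generated by analytic functions on a connected manifold are understood as subfields of the field of quotients of such functions. Transcendence degrees are taken over $\R$ unless stated otherwise. Constants $c,C>0$ may change from line to line, but never depend on $n$ or $\eta$.

\section{Energy landscapes and sampling noise for deep networks}\label{section landscapes}

\subsection{The learning problem}

Let $d=d_0\geq2$, $L\geq1$, $d_1,\dots,d_L\geq3$ and $d_{L+1}=1$. With $\sigma(z)=e^z/(1+e^z)$, the network is
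\[
s^0=x,\qquad z^l=W^ls^{l-1}+b^l\in\R^{d_l},\qquad s^l=\sigma(z^l),\qquad h(\theta,x)=z^{L+1}.
\]
We write $a=W^{L+1}$ and $b=b^{L+1}$. We split the parameter vector as $\theta=(w,b)\in\R^m$ and set $\hat\theta=(w,0)$. For a single neuron $j$ we omit the layer index, and $\theta_j$ denotes its incoming weights and bias.

Each neuron has a fixed learning rate factor $\alpha_j>0$, with $\alpha_j=1$ for the output neuron. Standard SGD corresponds to $\alpha\equiv1$. Norms, gradients and orthogonality in $\R^m$ refer to the inner product $\langle u,v\rangle=\sum_j\alpha_j^{-1}u_j\cdot v_j$. The gradient $\Gamma=\nabla_\theta h$ then has the blocks
\begin{equation}\label{eq backprop}
\Gamma_j=\alpha_j\,\delta_j\,(s^{l-1},1)\qquad\text{for $j$ in layer $l$.}
\end{equation}
Here $\delta_j=1$ for the output neuron, and for hidden neurons
\[
\delta_j=\sigma'(z_j)\,\omega_j,\qquad \omega_j=\sum_{k\text{ in layer }l+1}W_{kj}\,\delta_k.
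\]
We call $T_v=\langle v,\Gamma(\theta,\cdot)\rangle$ a \emph{tangent function}. Since $\sigma'=\sigma(1-\sigma)$, it is a polynomial in $x,s^1,\dots,s^L$.

The teacher is a non-constant function $h^*=h(\theta^*,\cdot)$. This includes narrower teachers of the same depth. The input distribution $\mu$ has compact support, which contains an open ball $X$. We define the residual, the gradient estimator and the population risk by
\[
r(\theta,x)=h(\theta,x)-h^*(x),\qquad g=r\,\Gamma,\qquad f(\theta)=\frac12\int r(\theta,x)^2\,d\mu(x).
\]
By analyticity, the set of global minimizers is $N=\{\theta:r(\theta,\cdot)\equiv0\}$. We denote by $\U$ the open set of parameters for which $r(\theta,\cdot)$ takes both signs on $X$.

For $0<R\leq\infty$, let $\Pi$ be the nearest point projection onto $\B=\{(w,b):|w|\leq R\}$. It is the identity if $R=\infty$. Given independent samples $x_1,\dots,x_n$ from $\mu$, we consider
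\begin{equation}\label{eq sgd}
\theta_{t+1}=\Pi\big(\theta_t-\eta\,g(\theta_t,\xi_t)\big)
\end{equation}
with one of two sampling schemes, named as in \cite{Woj}.
\begin{itemize}
\item \emph{Random selection.} The $\xi_t$ are drawn independently and uniformly from $x_1,\dots,x_n$. We call every time $t$ a \emph{checkpoint}.
\item \emph{Random pass.} Each epoch of $n$ steps runs through $x_1,\dots,x_n$ in a new, uniformly random order. The checkpoints are the multiples of $n$.
\end{itemize}

\subsection{Redundant neurons}

Fix $\theta$. A hidden neuron is \emph{constant} if $z_j$ does not depend on $x$. Two non-constant neurons of one layer are \emph{equivalent} if $z_i\equiv z_j$ or $z_i\equiv-z_j$. We call $\theta$ \emph{separated} if there are no constant neurons and no equivalent pairs. We call it \emph{irreducible} if in addition every hidden neuron has a non-zero outgoing weight. The next two lemmas hold for all positive widths.

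\begin{lemma}\label{lemma independence}
Fix $\theta$ and a hidden layer $l$, and let $j$ run through representatives of the equivalence classes of its non-constant neurons. Then the functions $1,\sigma(z_j),\sigma'(z_j)$ are linearly independent over the field generated by $\R$, $x$ and the activations of all other hidden layers.
\end{lemma}

The proof is given in Appendix \ref{appendix independence}.

\begin{lemma}\label{lemma fisher}
Let $\theta$ be separated. If $v\neq0$, and $v_j=0$ whenever $\delta_j\equiv0$, then $T_v\not\equiv0$. If $\theta$ is irreducible, then no $\delta_j$ vanishes identically, and the vectors $\Gamma(\theta,x)$ with $x\in X$ span $\R^m$.
\end{lemma}

\begin{proof}
Let $l$ be the lowest layer containing a neuron with $v_j\neq0$. Then $v_j\cdot(s^{l-1},1)\not\equiv0$, by Lemma \ref{lemma independence} if $l\geq2$ and trivially if $l=1$. This settles the case $l=L+1$. Otherwise
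\[
T_v=\sum_{j\text{ in layer }l}\Big[\omega_j\;v_j\cdot(s^{l-1},1)\;\sigma'(z_j)+c_j\,\sigma(z_j)\Big]+c_0,
\]
where $\omega_j,c_j,c_0$ are polynomials in the activations of higher layers. Hence $T_v\not\equiv0$ by Lemma \ref{lemma independence}.

If no $\delta_k$ in layer $l+1$ vanishes identically, these functions are linearly independent, again by Lemma \ref{lemma independence}. For irreducible $\theta$ it follows that $\omega_j\not\equiv0$ in layer $l$. The second claim follows by downward induction.
\end{proof}

We call $\theta^\circ\in N$ a \emph{regular minimizer} if there is a subspace $Y$ such that $\theta^\circ+Y^\perp\subseteq N$, and $T_v\not\equiv0$ at $\theta^\circ$ for all $v\in Y\setminus\{0\}$. We call the student \emph{minimal} if $h^*$ can no longer be represented when one of the widths is lowered.

\begin{lemma}\label{lemma regular}
There is a regular minimizer. If the student is minimal, then every point of $N$ is regular with $Y=\R^m$, and hence isolated in $N$.
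\end{lemma}

\begin{proof}
A constant neuron can be absorbed into the biases of the next layer. Equivalent neurons can be merged, since $\sigma(-z)=1-\sigma(z)$. A neuron without outgoing weights can be deleted. For a minimal student, every point of $N$ is therefore irreducible, and Lemma \ref{lemma fisher} gives the second claim.

In general, these operations reduce $\theta^*$ to an irreducible network. No layer becomes empty, as $h^*$ is not constant. Call its neurons, including the output, active. Restore the original widths by adding neurons whose weights towards active neurons are zero. Layer by layer, Lemma \ref{lemma independence} lets us choose their incoming parameters so that the resulting $\theta^\circ$ is separated. Let $Y$ consist of the incoming parameters of the active neurons. Then $\theta^\circ+Y^\perp\subseteq N$. The functions $\delta_j$ of active neurons are those of the reduced network, so Lemma \ref{lemma fisher} applies to all $v\in Y\setminus\{0\}$.
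\end{proof}

We fix one regular minimizer $\theta^\circ$ and set $R_0=|w^\circ|$.

\begin{remark}
The student is minimal for almost every $\theta^*$. Indeed, $\theta^*$ is irreducible outside finitely many proper subspaces. Near an irreducible point, evaluation of $h$ at $m$ suitable inputs is a diffeomorphism. Narrower networks have fewer than $m$ parameters, so they produce only a null set of such values.
\end{remark}

One kind of redundancy is preserved by SGD. Let $\pi$ partition each hidden layer into classes on which $\alpha$ is constant, with at least one class of size two or more. Regard each input coordinate, and the output, as a class of its own. Let $E_\pi$ be the subspace of parameters such that, for all classes $C'$ and $C$ in consecutive layers,
\[
b_k\text{ and }\sum_{j\in C'}W_{kj}\text{ do not depend on }k\in C,\qquad \sum_{k\in C}W_{kj}\text{ does not depend on }j\in C'.
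\]
In the language of graphs, $\pi$ is an equitable partition. For $\theta\in E_\pi$, both $z_j$ and $\delta_j$ depend only on the class of $j$. Therefore
\begin{equation}\label{eq clones}
\theta\in E_\pi\quad\Longrightarrow\quad\Gamma(\theta,x)\in E_\pi\quad\text{for all }x.
\end{equation}
The \emph{clone set} $E$ is the union of the finitely many subspaces $E_\pi$. It is empty if the factors $\alpha_j$ are distinct within each layer.

\subsection{The directions of sampling noise}

Lemma \ref{lemma fisher} says that the available steps typically span $\R^m$. This does not mean that SGD can move in every direction.

\begin{example}
For a linear model $h(\theta,x)=\langle\theta,\phi(x)\rangle$ with exact labels, we have $\langle g(\theta,x),\theta-\theta^*\rangle=r(\theta,x)^2\geq0$. All steps lie in one half-space, whatever the rank of their covariance.
\end{example}

Networks behave differently. We call the finitely many hyperplanes $\{a\cdot\chi=0\}$ with $\chi\in\{0,\pm1\}^{d_L}\setminus\{0\}$ the \emph{walls}.

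\begin{theorem}\label{theorem directions}
There is a set $Z=Z'\times\R\supseteq N$, where $Z'\subseteq\R^{m-1}$ is a countable union of submanifolds of codimension at least two, such that the following holds for all $\theta\in\U\setminus Z$.
\begin{enumerate}
\item If $\theta$ lies on no wall, then the vectors $\Gamma(\theta,x)$ with $x\in X$ and $r(\theta,x)=0$ span $\R^m$. Moreover, for every $v\neq0$ there is $x\in X$ with $\langle g(\theta,x),v\rangle<0$.
\item Otherwise $\theta$ lies on exactly one wall. For each side of that wall, there is $x\in X$ such that $g(\theta,x)$ points strictly to that side.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix directions}.

\subsection{Spurious local minima}

The same theorem shows that our assumptions do not make the landscape benign.

\begin{corollary}\label{corollary spurious}
Fix the student, the teacher and $X$. For every non-empty open set $O\subseteq\U$, there is a distribution $\mu$ with a smooth positive density on $\overline X$ such that $f$ has a local minimizer $\bar\theta\in O$ with $f(\bar\theta)>0$ and positive definite Hessian.
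\end{corollary}

\begin{proof}
Take $\theta\in O$ outside $Z$ and the walls. Choose zeros $y_1,\dots,y_m\in X$ of $r(\theta,\cdot)$ such that the vectors $\Gamma(\theta,y_i)$ form a basis. The risk of the measure $\frac1m\sum_i\delta_{y_i}$ vanishes at $\theta$ and has a positive definite Hessian there. If $\mu$ is weakly close to this measure, the two risks are $C^2$-close near $\theta$. Hence $f$ has a non-degenerate local minimizer $\bar\theta\in O$. As $\bar\theta\in\U$ and $\mu$ has positive density, $f(\bar\theta)>0$.
\end{proof}

\section{Stochastic gradient descent with sampling noise}\label{section sgd}

\subsection{Where a sequence of samples can lead}

For $x\in X$, let $S^x_\tau$ be the projected gradient flow of the loss at $x$. Its trajectories are the Lipschitz curves in $\B$ which satisfy, at almost every time,
\begin{equation}\label{eq flow}
\dot\theta=-g(\theta,x)-\lambda\,\hat\theta,\qquad\lambda\geq0,\qquad\lambda=0\ \text{ if }|w|<R.
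\end{equation}
Since the normal cone of $\B$ is maximal monotone and $g$ is locally Lipschitz, solutions exist, are unique, and depend continuously on the initial value \cite{Bre}.

At almost every time with $|w|=R$, we have $\langle\dot\theta,\hat\theta\rangle=0$. Hence $\lambda\leq C|r(\theta,x)|$, and $\dot\theta=-r\,P\Gamma$, where $P$ is the identity or the orthogonal projection onto $\hat\theta^\perp$. The $b$-component of $P\Gamma$ equals one, so
\begin{equation}\label{eq decay}
\frac{d}{d\tau}\,r(\theta,x)=-|P\Gamma|^2\,r(\theta,x),\qquad|P\Gamma|\geq1.
\end{equation}
In particular, $r(\theta,x)$ keeps its sign and decays exponentially. The trajectory starting at $\theta$ has length at most $|r(\theta,x)|$, so it exists for all times and has a limit $S^x_\infty\theta$.

The iteration \eqref{eq sgd} approximates this flow. Suppose that $\eta\to0$, that $\theta_0\to\theta$ in $\B$, and that $\sup_t|\xi_t-x|\to0$. Then
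\begin{equation}\label{eq euler}
\theta_{\lfloor\tau/\eta\rfloor}\to S^x_\tau\theta.
\end{equation}
Indeed, for all $u\in\B$ we have $|\theta_{t+1}-u|^2\leq|\theta_t-u|^2-2\eta\langle g,\theta_t-u\rangle+\eta^2|g|^2$. On bounded sets, every limit curve therefore satisfies $\langle\dot\theta+g,\theta-u\rangle\leq0$ for all $u\in\B$, which is \eqref{eq flow}.

A point is \emph{reachable} from $\theta$ if it has the form $S^{y_k}_{\tau_k}\cdots S^{y_1}_{\tau_1}\theta$ with $y_i\in X$ and $0\leq\tau_i<\infty$.

\begin{theorem}\label{theorem reachability}
Let $0<R\leq\infty$ and $\theta_0\in\B\setminus(N\cup E)$. The closure of the set of points reachable from $\theta_0$ contains $\U\cap\B$ and $N\cap\B$.
\end{theorem}

Neither exception can be removed, since $N$ and $E$ are invariant under the flows.

\begin{proof}[Proof sketch]
We first reach a point where the residual changes sign. Next we show that constant, equivalent or disconnected neurons cannot persist under all flows unless we are in $E$. This leads to an open set of reachable points. By Theorem \ref{theorem directions}, we can then move freely between the walls and across them. The set $Z$ is too small to block the way.
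\end{proof}

The full proof is given in Appendix \ref{appendix reachability}.

\subsection{Convergence near a regular minimizer}

We use a deterministic local result, so that it applies to both sampling schemes. Given balls $Q_1,\dots,Q_p$, divide time into consecutive \emph{windows} of $p$ steps. Call a window \emph{good} if its $i$-th sample lies in $Q_i$ for every $i$.

\begin{lemma}\label{lemma local}
Let $\bar\theta\in\B$ be a regular minimizer with $|\bar w|<R$ or $Y=\R^m$. There are open balls $Q_1,\dots,Q_p\subseteq X$ such that for every $\kappa>0$, there exist $\rho_0,\eta_0,c,C>0$ with the following property.

Let $\eta\leq\eta_0$, $\theta_0\in\B$ and $|\theta_0-\bar\theta|<\rho_0$. Let $\xi_t\in\supp\mu$ be a sequence such that, for every $J$, at least $\kappa J$ of the first $J$ windows are good. Then $|\theta_t-\theta_\infty|\leq Ce^{-c\eta t}$ for some $\theta_\infty\in N$.
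\end{lemma}

\begin{proof}
Tangent functions are taken at $\bar\theta$. By regularity and continuity, we can choose the balls such that $\sum_iT_v(y_i)^2\geq c_1|v|^2$ for some $c_1>0$, all $v\in Y$ and all $y_i\in Q_i$.

Let $v_t$ be the projection of $\theta_t-\bar\theta$ onto $Y$, so that $\theta_t-v_t\in N$. While $|\theta_t-\bar\theta|\leq\rho$, both $r(\theta_t,x)$ and $\langle\Gamma(\theta_t,x),v_t\rangle$ equal $T_{v_t}(x)+O(\rho|v_t|)$. If $Y=\R^m$, the projection $\Pi$ does not increase $|v_{t+1}|$. Otherwise it is inactive for small $\rho$. Hence
\[
|v_{t+1}|^2\leq\big(1+C\eta(\rho+\eta)\big)|v_t|^2-2\eta\,T_{v_t}(\xi_t)^2,\qquad|\theta_{t+1}-\theta_t|\leq C\eta\,|v_t|.
\]
Within a window, $v_t$ changes by $O(\eta|v_t|)$. Thus every window multiplies $|v_t|^2$ by at most $1+C\eta(\rho+\eta)$, and a good window by at most $1-2c_1\eta+C\eta(\rho+\eta)$.

If $\rho$ and $\eta_0$ are small in terms of $\kappa$, we obtain $|v_t|\leq Ce^{-c\eta t}|v_0|$ until the $\rho$-ball is left. The path length up to that time is at most $C|v_0|$. For small $\rho_0$ the ball is therefore never left. Summing the increments gives the rate, and $v_t\to0$ gives $\theta_\infty\in N$.
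\end{proof}

\subsection{On global convergence}

\begin{theorem}\label{theorem global}
Let $R_0<R\leq\infty$, and let $D\subseteq\B\setminus E$ be compact. Assume that $D\cap N=\emptyset$ or that the student is minimal. Then there are constants $\eta_0,\tau^*,c>0$, and for almost every sequence $x_1,x_2,\dots$ an integer $n_0$, such that the following holds.

Let $n\geq n_0$ and $\theta_0\in\R^m$. Run \eqref{eq sgd} either
\begin{itemize}
\item with random selection and $0<\eta\leq\eta_0$, or
\item with random pass and $\tau^*/n\leq\eta\leq\eta_0$.
\end{itemize}
Then almost surely at least one of the following is true.
\begin{enumerate}
\item There is $\theta_\infty\in N$ such that $\limsup_{t\to\infty}e^{c\eta t}\,|\theta_t-\theta_\infty|<\infty$.
\item There are only finitely many checkpoints $t$ with $\theta_t\in D$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Absorption.} Apply Lemma \ref{lemma local} to $\theta^\circ$ and to the finitely many points of $D\cap N$. By repeating balls, we may use the same $p$ for all of them. Let $2\gamma>0$ be the least $\mu$-mass of the balls involved. By the law of large numbers, each ball contains at least $\gamma n$ samples once $n$ is large.

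Call a step \emph{fresh} if it is among the first $\gamma n/2$ steps of an epoch. For random selection, all steps are called fresh. Given the past, a fresh step uses a sample from a prescribed ball with probability at least $\gamma/2$. A window of fresh steps is therefore good with conditional probability at least $q=(\gamma/2)^p$. We compare with independent Bernoulli trials and use the law of large numbers. This shows that with probability at least some $c_0>0$, a fraction of at least $q/2$ of every initial segment of the fresh windows is good.

For random pass, suppose that we start counting windows after at most $\gamma n/4$ steps of an epoch. For large $n$, the first $\gamma n/(5p)$ windows are fresh, and every later epoch contains at least as many fresh windows. Hence at least $\gamma J/10$ of the first $J$ windows are fresh, for every $J$.

Take $\kappa=\gamma q/20$ in Lemma \ref{lemma local}, and let $O$ be the union of the resulting $\rho_0$-balls. If the iterate is in $O$ at such a starting time, or at any time for random selection, then (1) holds with conditional probability at least $c_0$.

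{\bf Steering.} From every $\theta\in D$, some point $S^{y_k}_{\tau_k}\cdots S^{y_1}_{\tau_1}\theta\in O$ is reachable. This is trivial for $\theta\in N$ and follows from Theorem \ref{theorem reachability} otherwise. By \eqref{eq euler}, there are a neighborhood of $\theta$ and open balls $Q_i'\subseteq X$ around the $y_i$ with the following property. For all small $\eta$, any $\lfloor\tau_1/\eta\rfloor$ samples from $Q_1'$, followed by any $\lfloor\tau_2/\eta\rfloor$ samples from $Q_2'$, and so on, take this neighborhood into $O$.

Cover $D$ by finitely many such neighborhoods. This yields a common threshold $\eta_0$, a bound $\bar\tau\geq1$ on $\sum_i\tau_i$, and finitely many balls. Choose $0<\gamma'\leq\gamma/2$ such that each of these balls has mass at least $2\gamma'$. For large $n$, each contains at least $\gamma'n$ samples.

Set $\tau^*=2\bar\tau/\gamma'$. If $n\eta\geq\tau^*$, steering takes at most $\bar\tau/\eta\leq\gamma'n/2\leq\gamma n/4$ steps. In both schemes, if we begin at a checkpoint, each steering step therefore hits the required ball with conditional probability at least $\gamma'/2$.

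{\bf Conclusion.} At every checkpoint with $\theta_t\in D$, the conditional probability of (1) is at least
\begin{equation}\label{eq success}
c_0\,(\gamma'/2)^{\bar\tau/\eta}>0.
\end{equation}
By L\'evy's zero-one law, this conditional probability tends to zero almost surely on the event that (1) fails. On that event, (2) must hold.
\end{proof}

\begin{corollary}\label{corollary global}
Let $R_0<R<\infty$ and $\eps>0$. For $n$ and $\eta$ as in Theorem \ref{theorem global}, with suitable constants, the following holds almost surely from every initialization.
\begin{enumerate}
\item If the factors $\alpha_j$ are distinct within each layer and the student is minimal, then $\theta_t$ converges to a global minimizer at the rate $e^{-c\eta t}$.
\item If the factors $\alpha_j$ are distinct within each layer, then $\limsup f(\theta_t)\leq\eps$ along the checkpoints.
\item For arbitrary factors, $\limsup\min\{f(\theta_t),\dist(\theta_t,E)\}\leq\eps$ along the checkpoints.
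\end{enumerate}
\end{corollary}

\begin{proof}
The function $r-b$ is bounded on $\B\times\supp\mu$, say by $M$. Since $b_{t+1}=(1-\eta)b_t-\eta(r-b_t)$, for $\eta\leq1$ the iterates eventually remain in the compact set $D_0=\B\cap\{|b|\leq M+1\}$. Apply Theorem \ref{theorem global} to the sets
\[
D_0,\qquad D_0\cap\{f\geq\eps\},\qquad D_0\cap\{f\geq\eps\}\cap\{\dist(\cdot,E)\geq\eps\}
\]
respectively. In the first two cases $E$ is empty.
\end{proof}

\begin{remark}
The choice $R=\infty$ and $\alpha\equiv1$ gives SGD without any modification. A non-degenerate local minimizer never lies in $E$, because outgoing weights can be exchanged between identical neurons without changing $h$. Theorem \ref{theorem global} thus shows that, for large $n$ and all small $\eta$, standard random selection SGD eventually leaves a neighborhood of any given non-degenerate spurious minimum for good.
\end{remark}

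\subsection{Random pass with small learning rates}

The lower bound on $\eta$ in Theorem \ref{theorem global} has the right order.

\begin{theorem}\label{theorem random pass}
Let $\bar\theta$ be a local minimizer of $f$ with $|\bar w|<R$ and positive definite Hessian. There are $\rho,\tau_*>0$ such that the following holds for almost every sequence $x_1,x_2,\dots$ and all large $n$. If $\eta\leq\tau_*/n$ and $|\theta_0-\bar\theta|\leq\rho$, then random pass SGD satisfies
\[
|\theta_t-\bar\theta|\leq2\rho\quad\text{and}\quad f(\theta_t)\geq f(\bar\theta)\qquad\text{for all }t,
\]
whatever the orders of the epochs. The same is true for full batch gradient descent with step size at most $\tau_*$.
\end{theorem}

\begin{proof}
Choose $\rho$ such that the ball of radius $3\rho$ around $\bar\theta$ lies in $\B$ and $f$ is strongly convex on it. Let $f_n$ be the empirical risk. Almost surely $\nabla f_n\to\nabla f$ uniformly on this ball. For large $n$ we therefore have $\langle\nabla f_n(\theta),\theta-\bar\theta\rangle\geq c$ whenever $\rho/2\leq|\theta-\bar\theta|\leq\rho$.

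Let $\tau=n\eta$ be small. During an epoch the iterate moves by at most $C\tau\leq\rho/2$. Since every sample is used once,
\[
\theta_n=\theta_0-\tau\,\nabla f_n(\theta_0)+O(\tau^2).
\]
If $|\theta_0-\bar\theta|\leq\rho/2$, then $|\theta_n-\bar\theta|\leq\rho$. Otherwise $|\theta_n-\bar\theta|^2\leq\rho^2-2c\tau+C\tau^2\leq\rho^2$. We conclude by induction over the epochs. A full batch step of size $\tau$ obeys the same estimates.
\end{proof}

\begin{example}
Take a minimal student with distinct learning rate factors, a radius $R_0<R<\infty$, and a distribution from Corollary \ref{corollary spurious} with $|\bar w|<R$. Fix a large training set. Random selection converges globally for all $\eta\leq\eta_0$. Random pass converges globally for $\tau^*/n\leq\eta\leq\eta_0$, but fails on an open set of initializations for $\eta\leq\tau_*/n$.

In \cite{Woj}, the two schemes are expected to behave alike on large data sets. As far as global convergence in this model is concerned, that is correct, and `large' means large compared with $1/\eta$.
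\end{example}

\section{Conclusion}

For deep sigmoid networks with exact labels, sampling alone provides the exploration which is assumed in \cite{Woj}. Apart from large weights, the only obstruction is the cloning of neurons, and an arbitrarily small asymmetry in the learning rates removes it. Several questions remain open.

\begin{enumerate}
\item The threshold $n_0$ comes from a compactness argument. Moving in every direction requires $n>m$, so the low rank noise of the regime $m>n$ calls for a different mechanism.
\item The success probability \eqref{eq success} is of order $e^{-C/\eta}$, uniformly in $n$. We have no useful bound on $C$.
\item If the student is not minimal, our constants depend on the tolerance $\eps$. We have not shown that the risk tends to zero for fixed $n$ and $\eta$ in that case.
\item We do not know whether the transition for random pass occurs at a single critical value of $n\eta$.
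\item The proofs use that $\sigma$ is positive and rational in $e^z$. Odd activations have further invariant subspaces, and other activations need other transcendence results.
\end{enumerate}

\appendix

\section{On the independence of neurons in deep networks}\label{appendix independence}

\begin{theorem}\cite[Theorem 3]{Ax}
Let $F$ be a field of characteristic zero, equipped with a set of derivations whose common field of constants is $k$. Let $y_1,\dots,y_p\in F$ and $u_1,\dots,u_p\in F\setminus\{0\}$ satisfy $\partial u_i=u_i\,\partial y_i$ for all these derivations. If the $y_i$ are $\Q$-linearly independent modulo $k$, then
\[
\td_k\,k(y,u)\geq p+\rk\,(\partial y_i)_{\partial,i}.
\]
\end{theorem}

We use the following consequence. Let $V\subseteq\R^d$ be a connected analytic submanifold. Let $y_1,\dots,y_p$ be analytic functions on $V$ which are $\Q$-linearly independent modulo constants. Then, as functions on $V$,
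\begin{equation}\label{eq ax}
\td\,\R(x,y,e^y)\geq p+\dim V.
\end{equation}
To see this, apply the theorem to the partial derivatives in a chart. Then adjoin $\dim V-\rk(dy)$ coordinates $x_i$ whose differentials are independent modulo those of $y$. Each of them raises the transcendence degree, because an element which is algebraic over a subfield has its differential in the span of the differentials of that subfield.

\begin{proof}[Proof of Lemma \ref{lemma independence}]
{\bf Different layers.} Modulo constants, the functions $z_j$ of layer $l$ generate a free abelian group. Let $y^l$ be a tuple of integer combinations of the $z_j$ which forms a basis of this group. The activations $s^l$ lie in $\R(e^{y^l})$. The entries of $y^l$ lie in $\R(e^{y^{l-1}})$ if $l\geq2$, and in $\R(x)$ if $l=1$.

We claim that the entries of $x,e^{y^1},\dots,e^{y^l}$ are algebraically independent on $X$. For $l=1$ this is \eqref{eq ax}. Assume the claim for $l-1$. Then $y^1,\dots,y^{l-1}$ are $\Q$-linearly independent modulo constants. A relation involving $y^l$ would give a non-constant element of
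\[
\R(e^{y^{l-1}})\cap\R(x,e^{y^1},\dots,e^{y^{l-2}})=\R.
\]
Thus \eqref{eq ax} applies to $y^1,\dots,y^l$ and proves the claim for $l$.

It follows that $\R(e^{y^l})$ is linearly disjoint over $\R$ from the field generated by $x$ and the other layers. It remains to prove linear independence over $\R$.

{\bf One layer.} As the entries of $e^{y^l}$ are algebraically independent, a linear relation between $1,\sigma(z_j),\sigma'(z_j)$ remains true when $y^l$ is a free real variable. Restrict it to a generic line. Then $z_j=\kappa_jt+c_j$, where $\kappa_j\neq0$ and no two pairs $(\kappa_j,c_j)$ agree up to sign.

Among the neurons which occur in the relation, choose $j$ with $|\kappa_j|$ maximal. At $t=(\mathrm i\pi-c_j)/\kappa_j$, the function $\sigma(z_j)$ has a simple pole and $\sigma'(z_j)$ has a double pole. Another neuron $k$ in the relation can be singular there only if $\kappa_k/\kappa_j$ is an odd integer and $c_k=c_j\kappa_k/\kappa_j$. By maximality, this would force $(\kappa_k,c_k)=\pm(\kappa_j,c_j)$. The poles therefore cannot cancel, and the relation is trivial.
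\end{proof}

\section{Proof of Theorem \ref{theorem directions}: The directions of the noise}\label{appendix directions}

Let $\mathcal Q\subseteq\R^d$ be the rational span of the rows of the teacher's first weight matrix. This set is countable. Let $Z$ be the set of parameters which satisfy at least one of the following conditions, where $q,q'$ denote non-zero rational vectors.
\begin{enumerate}[label=(Z\arabic*)]
\item $q^TW^1\in\mathcal Q$ for some $q$, or $\rk(W^1-M)\leq1$ for some matrix $M$ with rows in $\mathcal Q$.
\item For some $2\leq l\leq L$, we have $\rk W^l\leq1$, or $q^TW^l=0$ for some $q$, or $W^lq=0$ for some $q$.
\item $a\cdot q=a\cdot q'=0$ for some linearly independent $q,q'$.
\end{enumerate}
These are countably many algebraic conditions, and none involves $b$. Each has codimension at least two, since $d\geq2$ and $d_l\geq3$. By (Z3), a point outside $Z$ lies on at most one wall.

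\begin{lemma}\label{lemma nodal}
Let $\theta\notin Z$. Then $\theta\notin N$. If $r(\theta,\cdot)$ vanishes on a connected analytic hypersurface $V\subseteq X$, then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The entries of $x,s^1,\dots,s^L$ are algebraically independent on $V$.
\item There is $\chi\in\{0,\pm1\}^{d_L}$ such that $a\cdot\chi=0$ and $\chi\cdot s^L\not\equiv0$ on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
All functions are restricted to $V$. Let $A_0$ be the rational span of the real constants and the hidden pre-activations of the teacher. Let $A_l$ be the rational span of $A_{l-1}$ and the entries of $z^l$. For $0\leq l\leq L$, set
\[
p_l=\dim_\Q(A_l/\R),\qquad F_l=\R\big(x,\ e^y:y\in A_l\big),\qquad\Delta_l=d+p_l-\td F_l.
\]
Also let $F^*=\R(e^y:y\in A_0)$. We record some immediate properties.
\begin{itemize}
\item $h^*\in F^*$ and $\td F^*\leq p_0$.
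\item Every element of $A_0$ has the form $u\cdot x+\psi$ with $u\in\mathcal Q$ and $\psi\in F^*$.
\item For $l\geq1$ we have $A_l\subseteq F_{l-1}$, and $F_l$ is algebraic over $F_{l-1}(s^l)$.
\item $F_l$ has transcendence degree at most $p_l-p_{l-1}$ over $F_{l-1}$.
\end{itemize}
Together with \eqref{eq ax}, they give
\begin{equation}\label{eq defect}
0\leq\Delta_0\leq\Delta_1\leq\dots\leq\Delta_L\leq1.
\end{equation}

{\bf Step 1.} \emph{If $\Delta_{l-1}=0$, then $p_l=p_{l-1}+d_l$.}

We use induction on $l$. Suppose that $q\cdot z^l\in A_{l-1}$ for a non-zero rational $q$. If $l=1$, then $(q^TW^1-u)\cdot x\in F^*$ for some $u\in\mathcal Q$. Since $\Delta_0=0$, the entries of $x$ are algebraically independent over $F^*$. Hence $q^TW^1=u$, which is excluded by (Z1).

If $l\geq2$, then $q^TW^ls^{l-1}\in F_{l-2}$. We have $\Delta_{l-1}=\Delta_{l-2}=0$, and $p_{l-1}=p_{l-2}+d_{l-1}$ by induction. So the entries of $s^{l-1}$ are algebraically independent over $F_{l-2}$. Hence $q^TW^l=0$, which is excluded by (Z2).

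{\bf Step 2.} \emph{If $\Delta_l=\Delta_{l-1}$ and $A_l\neq A_{l-1}$, then there is $\chi\in\{0,\pm1\}^{d_l}\setminus\{0\}$ such that}
\[
u\in\R^{d_l},\quad u\cdot s^l\in F_{l-1}\qquad\Longrightarrow\qquad u\cdot\chi=0.
\]

Let $y_1,\dots,y_k$ represent a basis of the group generated by the entries of $z^l$ in $A_l/A_{l-1}$. Since $\Delta_l=\Delta_{l-1}$, the functions $e^{y_i}$ are algebraically independent over $F_{l-1}$. In particular, $t=e^{y_1}$ is transcendental over $F'=F_{l-1}(e^{y_2},\dots,e^{y_k})$. We can write
\[
s_j=\frac{c_j\,t^{\nu_j}}{1+c_j\,t^{\nu_j}},
\]
where the $c_j\in F'$ are positive functions and the integers $\nu_j$ are not all zero. Regard $u\cdot s^l$ as a rational function of $t$ over $F'$. Its values at $t=\infty$ and $t=0$ differ by $\sum_ju_j\operatorname{sgn}\nu_j$. This difference vanishes if $u\cdot s^l\in F'$, so we may take $\chi_j=\operatorname{sgn}\nu_j$.

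{\bf Step 3.} \emph{We have $A_l\neq A_{l-1}$ for all $1\leq l\leq L$.}

Suppose not, and let $l$ be the first index with $A_l=A_{l-1}$. If $l=1$, then all entries of $(W^1-M)x$ lie in $F^*$, for some $M$ with rows in $\mathcal Q$. This matrix has rank at least two. Thus $\td F_0\leq p_0+d-2$, contrary to \eqref{eq defect}.

If $l\geq2$, all entries of $W^ls^{l-1}$ lie in $F_{l-2}$. If $\Delta_{l-1}=\Delta_{l-2}$, Step 2 yields $W^l\chi=0$, which is excluded by (Z2). Otherwise $\Delta_{l-2}=0$, and Step 1 gives $p_{l-1}=p_{l-2}+d_{l-1}$. On the other hand $\rk W^l\geq2$, so $F_{l-1}$ has transcendence degree at most $d_{l-1}-2$ over $F_{l-2}$. Hence $\Delta_{l-1}\geq2$, again contrary to \eqref{eq defect}.

{\bf Step 4.} On $V$ we have
\begin{equation}\label{eq nodal relation}
a\cdot s^L+b=h^*\in F_{L-1}.
\end{equation}
Suppose that $\Delta_{L-1}=1$. By \eqref{eq defect} and Step 3, we can apply Step 2 with $l=L$. Then \eqref{eq nodal relation} gives $a\cdot\chi=0$. Since $\chi\cdot\chi\neq0$, we also have $\chi\cdot s^L\notin F_{L-1}$. This proves (b).

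{\bf Step 5.} Suppose that $\Delta_{L-1}=0$. Let $y_1,\dots,y_p$ be the functions constructed in Appendix \ref{appendix independence} for the teacher on $X$, ordered by layer. Each $y_i$ is a quotient of polynomials in $x,e^{y_1},\dots,e^{y_{i-1}}$ whose denominator has no zeros on $X$.

We claim that the $y_i$ remain $\Q$-linearly independent modulo constants on $V$. Otherwise, take a relation $\sum_{j\leq i}q_jy_j=c$ on $V$ with $i$ minimal. It does not hold on $X$. Clearing denominators therefore gives a non-trivial algebraic relation between $x,e^{y_1},\dots,e^{y_{i-1}}$ on $V$. Since $y_1,\dots,y_{i-1}$ extend to a basis of $A_0/\R$, this contradicts $\Delta_0=0$. Hence $p_0=p$, and Step 1 and \eqref{eq defect} give
\[
\td F_L\geq d+p+\sum_{l=1}^Ld_l-1.
\]

Write $h^*=P_1(e^y)/P_2(e^y)$ with real polynomials $P_1,P_2$. They are linearly independent, because $h^*$ is not constant on $X$. So $P_1-(a\cdot s^L+b)P_2$ is a non-zero polynomial over $F=\R(x,s^1,\dots,s^L)$, and by \eqref{eq nodal relation} it vanishes at $e^y$. As $F_L$ is algebraic over $F(e^y)$, we get $\td F_L\leq\td F+p-1$. Therefore $\td F\geq d+\sum_{l=1}^Ld_l$, which is (a).

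{\bf Step 6.} Finally, suppose that $\theta\in N$. Repeat the construction with $X$ in place of $V$. Then \eqref{eq ax} gives $\Delta_l=0$ for all $l$. By Step 1, the entries of $s^L$ are algebraically independent over $F_{L-1}$. Now \eqref{eq nodal relation} forces $a=0$, which is excluded by (Z3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem directions}]
We have $N\subseteq Z$ by Lemma \ref{lemma nodal}. Let $\theta\in\U\setminus Z$ and write $r=r(\theta,\cdot)$.

{\bf A nodal hypersurface.} Choose a segment in $X$ at whose ends $r$ has opposite signs, and let $\partial$ be the derivative in its direction. On every nearby parallel segment, $r$ has a zero of odd order. Hence for some odd $k$, the set
\[
\{x\in X:r=\partial r=\dots=\partial^{k-1}r=0,\ \partial^kr\neq0\}
\]
has positive measure in a component $V$ of the analytic hypersurface $\{x\in X:\partial^{k-1}r=0,\ \partial^kr\neq0\}$. By analyticity, it contains all of $V$. Thus $r$ vanishes on $V$ and takes both signs near every point of $V$. Consequently,
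\begin{equation}\label{eq both signs}
T_v\not\equiv0\text{ on }V\qquad\Longrightarrow\qquad\langle g(\theta,\cdot),v\rangle=r\,T_v\text{ takes both signs on }X.
\end{equation}

{\bf First claim.} If $\theta$ is on no wall, alternative (a) of Lemma \ref{lemma nodal} holds. In particular, $\theta$ is separated. Every hidden neuron has a non-zero outgoing weight, by (Z2) and because $\{a_j=0\}$ is a wall. So $\theta$ is irreducible.

Suppose that $T_v$ vanishes on $V$. By (a), it is the zero polynomial in $x,s^1,\dots,s^L$, so it vanishes on $X$. Lemma \ref{lemma fisher} gives $v=0$. Together with \eqref{eq both signs}, this proves the first claim.

{\bf Second claim.} If $\theta$ lies on the wall $\{a\cdot\chi=0\}$, then $\chi$ is unique up to sign. In both alternatives of Lemma \ref{lemma nodal}, we have $\chi\cdot s^L\not\equiv0$ on $V$. This function is $T_v$ for a normal vector $v$ of the wall, and \eqref{eq both signs} applies.
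\end{proof}

\section{Proof of Theorem \ref{theorem reachability}: Reachability}\label{appendix reachability}

Throughout, $\theta_0\in\B\setminus(N\cup E)$, and $K$ is the closure of the set of points reachable from $\theta_0$. It is invariant under all $S^x_\tau$ with $x\in X$ and $0\leq\tau\leq\infty$. We write $U=\U\cap\{|w|<R\}$.

\begin{lemma}\label{lemma sign change}
The set $K$ meets $\U\setminus E$.
\end{lemma}

\begin{proof}
Along a trajectory, let $u$ be the component of $\theta$ orthogonal to $E_\pi$. This subspace contains the $b$-axis, so \eqref{eq clones} and \eqref{eq flow} give $|\dot u|\leq C|u|$. Hence no reachable point lies in $E$. Since $\U$ is open, it suffices to show that $K\cap\U\neq\emptyset$.

Suppose not. We may assume that $r(\theta_0,\cdot)\geq0$ on $X$, as the other sign is treated in the same way. By \eqref{eq decay} and the absence of sign changes in $K$, the closed set
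\[
K^+=\{\theta\in K:r(\theta,\cdot)\geq0\text{ on }X\}
\]
is invariant under all flows.

{\bf First step.} Let $\theta\in K^+$ and $r(\theta,y)=0$ for some $y\in X$. We claim that $\theta\in N$. Otherwise, by analyticity, there are points $x$ arbitrarily close to $y$ with $r(\theta,x)>0$. Along the flow $S^x$ we then have
\[
\frac d{d\tau}\,r(\theta,y)=-r(\theta,x)\,\big\langle\Gamma(\theta,y),P\,\Gamma(\theta,x)\big\rangle\leq-r(\theta,x)\big(1-C|x-y|\big)<0.
\]
This leaves $K^+$, a contradiction. It follows that $S^y_\infty\theta\in N$ for all $\theta\in K^+$ and all $y\in X$.

{\bf Second step.} Choose $x$ with $r(\theta_0,x)>0$. The points $\theta^j=S^x_j\theta_0$ converge to some $\bar\theta\in N$, and $\rho_j=\sup_Xr(\theta^j,\cdot)$ is positive and tends to zero. Let $\nu=(\bar w,0)$. For any $y\in X$, integration of \eqref{eq flow} gives
\[
\theta^j-S^y_\infty\theta^j=\tau_j\,\Gamma(\bar\theta,y)+\lambda_j\,\nu+o(\rho_j),\qquad0\leq\tau_j\leq\rho_j,\quad0\leq\lambda_j\leq C\tau_j.
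\]
Here $\tau_j$ and $\lambda_j$ are the time integrals of $r(\cdot,y)$ and $\lambda$. Since $S^y_\infty\theta^j\in N$, we obtain, uniformly on $X$,
\[
r(\theta^j,\cdot)=\big\langle\Gamma(\bar\theta,\cdot),\ \tau_j\,\Gamma(\bar\theta,y)+\lambda_j\,\nu\big\rangle+o(\rho_j).
\]

Let $H$ be the span of $\Gamma(\bar\theta,X)$, and let $\nu_H$ be the projection of $\nu$ onto $H$. Along a subsequence, $r(\theta^j,\cdot)/\rho_j$ converges uniformly to $T_v$ for some $v\in H\setminus\{0\}$. For each $y$, a further subsequence yields
\[
v=\tau\,\Gamma(\bar\theta,y)+\lambda\,\nu_H,\qquad0\leq\lambda\leq C\tau.
\]
As $v\neq0$, we have $\tau>0$. Thus $H$ is spanned by $v$ and $\nu_H$, and the space of tangent functions at $\bar\theta$ has dimension at most two.

However, affine changes of the input can be absorbed into the first layer. So $\partial_ih^*$, multiplied by any affine function of $x$, is a tangent function at $\bar\theta$. For $i$ with $\partial_ih^*\not\equiv0$, these functions form a space of dimension $d+1\geq3$. This is a contradiction.
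\end{proof}

The next lemma is needed to leave parameters at which no signal passes through the network.

\begin{lemma}\label{lemma ascent}
Fix $x$, and let $\theta(\tau)$ solve $\dot\theta=\Gamma(\theta,x)$ in $\R^m$. Then no function $\delta_j(\theta(\tau),x)$ vanishes on an interval of times.
\end{lemma}

\begin{proof}
By downward induction in \eqref{eq backprop}, all weights grow at most polynomially. Thus the solution exists for all times and is analytic. It suffices to show that each $\delta_j$ is eventually positive and has infinite integral.

This is clear for the output neuron. Assume it for all neurons $k$ of layer $l+1$, and let $j$ be in layer $l$. For large times $\dot W_{kj}=\alpha_k\delta_ks_j>0$. Since $\sigma'(z_j)\leq s_j$, the negative part of $\delta_j$ satisfies
\[
(\delta_j)_-\leq\sum_k(W_{kj})_-\,s_j\,\delta_k=\sum_k\alpha_k^{-1}(W_{kj})_-\,\dot W_{kj},
\]
so it is integrable.

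If $l\geq2$, the inputs of $j$ lie in $(0,1)$. Its incoming weights and bias are therefore bounded below, and so is $z_j$. If $l=1$, the same bound on $z_j$ follows from $\dot z_j=\alpha_j(1+|x|^2)\delta_j$. Hence $s_j$ stays away from zero, and $W_{kj}\to\infty$ for every $k$. Eventually $\delta_j\geq\sigma'(z_j)\,\delta_k>0$.

If $\delta_j$ were integrable, then $z_j$ would be bounded above as well. This would give $\delta_j\geq c\,\delta_k$ for large times, which contradicts the induction hypothesis.
\end{proof}

\begin{lemma}\label{lemma interior}
The set $K$ contains a non-empty open subset of $U$.
\end{lemma}

\begin{proof}
{\bf Step 1: A manifold tangent to all flows.} We distinguish two cases.
\begin{itemize}
\item If $K$ meets $U\setminus E$, set $\mathcal M=U\setminus E$ and $\beta\equiv0$.
\item Otherwise, set $\mathcal M=(\U\setminus E)\cap\{|w|=R\}$ and $\beta=\langle\Gamma,\hat\theta\rangle/R^2$. By Lemma \ref{lemma sign change}, $K$ meets $\mathcal M$. A trajectory starting in $K\cap\mathcal M$ stays in $K\cap\U\setminus E$ for a short time, and hence in $\mathcal M$.
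\end{itemize}
In both cases, trajectories starting in $K\cap\mathcal M$ initially follow the smooth field $-r(\Gamma-\beta\hat\theta)$, and $r\beta=-\lambda\leq0$.

Following Krener \cite{Kre}, let $\O$ be a smooth submanifold of maximal dimension contained in $K\cap\mathcal M$. All these fields are tangent to $\O$, since otherwise flowing for a short time would produce a submanifold of higher dimension. As $r(\theta,\cdot)$ is non-zero on a dense set, we conclude that
\begin{equation}\label{eq tangent}
\Gamma(\theta,x)-\beta(\theta,x)\,\hat\theta\in T_\theta\O\qquad\text{for all }\theta\in\O,\ x\in X.
\end{equation}
In particular, for every linear functional $\ell$ which does not involve $b$,
\begin{equation}\label{eq persistence}
\ell=0\text{ on }\O\qquad\Longrightarrow\qquad\ell(\Gamma(\theta,x))=0\quad\text{for all }\theta\in\O,\ x\in X.
\end{equation}
Both properties survive if we shrink $\O$ to a relatively open subset. The conditions `$z_j$ is constant', `$z_i\equiv z_j$' and `$z_i\equiv-z_j$' are closed in $\theta$. We may therefore assume that each of them holds everywhere or nowhere on $\O$.

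{\bf Step 2: Constant combinations.} Let $1\leq l\leq L$. Assume that $l=1$ or that layer $l-1$ has a non-constant neuron. We claim that for $q\in\R^{d_l}$,
\begin{equation}\label{eq constant combination}
q\cdot z^l\text{ is constant in $x$ for all }\theta\in\O\qquad\Longrightarrow\qquad\sum_kq_k\alpha_k\delta_k\equiv0\text{ on }\O\times X.
\end{equation}
For $l=1$ we have $q^TW^1=0$ on $\O$, and the claim follows from \eqref{eq persistence} and \eqref{eq backprop}.

For $l\geq2$, take an equivalence class $C$ in layer $l-1$, and write $z_j=\chi_jz_C$ with $\chi_j=\pm1$ for $j\in C$. The coefficient of $\sigma(z_C)$ in $q\cdot z^l$ is
\[
\ell(\theta)=\sum_kq_k\sum_{j\in C}\chi_jW_{kj}.
\]
It vanishes on $\O$ by Lemma \ref{lemma independence}. By \eqref{eq persistence},
\[
0=\ell(\Gamma)=\Big(\sum_kq_k\alpha_k\delta_k\Big)\Big(\sum_{j\in C}\chi_js_j\Big).
\]
The second factor equals $|C|\,\sigma(z_C)$ plus a constant, so it does not vanish identically. The claim follows by analyticity.

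{\bf Step 3: No layer is constant.} Suppose that $l$ is the first hidden layer in which all neurons are constant. By \eqref{eq constant combination}, all $\delta_j$ in layer $l$ vanish on $\O\times X$, and so do those in lower layers. The higher layers do not depend on $x$. Thus $\Gamma$ and $\beta$ are independent of $x$ on $\O$.

Since $r\beta\leq0$ and $r$ changes sign, $\beta=0$ on $\O$. By \eqref{eq tangent}, integral curves of $\Gamma(\cdot,x)$ remain in $\O$ for a short time. This contradicts Lemma \ref{lemma ascent}. Hence \eqref{eq constant combination} is available in every hidden layer.

{\bf Step 4: Irreducibility.} We prove the following by downward induction on the layer, shrinking $\O$ as needed.
\begin{itemize}
\item No hidden neuron is constant.
\item The neurons of a class $C$ share the same $z_C$, $\alpha_C$ and $\delta_C$.
\item The functions $\delta_C$ of one layer are linearly independent.
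\end{itemize}
This is trivial for the output layer. Assume it for layer $l+1$, with classes $C$. For $j$ in layer $l$, we have
\[
\omega_j=\sum_C\ell_{Cj}(\theta)\,\delta_C,\qquad\text{where}\quad\ell_{Cj}(\theta)=\sum_{k\in C}W_{kj},\qquad\ell_{Cj}(\Gamma)=|C|\,\alpha_C\,\delta_C\,s_j\not\equiv0.
\]
By \eqref{eq persistence}, we can shrink $\O$ so that no $\ell_{Cj}$ has a zero on it. Then $\omega_j\not\equiv0$, and \eqref{eq constant combination} shows that $j$ is not constant.

Now let $z_i\equiv\chi z_j$ with $\chi=\pm1$. Since $\sigma'$ is even, \eqref{eq constant combination} gives $\alpha_i\omega_i=\chi\alpha_j\omega_j$. Hence $\alpha_i\ell_{Ci}=\chi\alpha_j\ell_{Cj}$ on $\O$ for all $C$. Applying \eqref{eq persistence} once more, we find
\[
\alpha_is_i=\chi\,\alpha_js_j.
\]
Activations are positive, so $\chi=1$. It follows in turn that $\alpha_i=\alpha_j$, that $\ell_{Ci}=\ell_{Cj}$ on $\O$, and that $\delta_i=\delta_j$. The linear independence in layer $l$ follows from Lemma \ref{lemma independence}. This completes the induction.

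Let $\pi$ be the partition into classes. We have just verified the conditions on $\alpha$ and on the column sums in the definition of $E_\pi$. The conditions on biases and row sums follow from Lemma \ref{lemma independence}, since neurons of one class have equal pre-activations. As $\O$ does not meet $E$, all classes are singletons. Thus every point of $\O$ is irreducible.

{\bf Step 5: Conclusion.} By Lemma \ref{lemma fisher} and \eqref{eq tangent}, $\O$ is open in $\mathcal M$. In the first case of Step 1, we are done.

In the second case, $\O$ is open in the cylinder $\{|w|=R\}$. It therefore contains a point outside $Z$ and the walls. Theorem \ref{theorem directions} with $v=-\hat\theta$ gives an input with $r\beta>0$ at this point, which is impossible. So the second case does not occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem reachability}]
We use that a ball remains path-connected when countably many submanifolds of codimension at least two are removed.

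{\bf The set $U$.} Write $r=b+\tilde r(w,x)$. Then
\[
U=\Big\{(w,b):|w|<R,\ -\sup_X\tilde r(w,\cdot)<b<-\inf_X\tilde r(w,\cdot)\Big\}.
\]
The endpoints of this interval depend continuously on $w$. Since $N\subseteq Z$, the interval is non-empty for $w\notin Z'$. Hence $U\setminus Z$ is connected. At a point of $N$, both endpoints equal $b$. So the closure of $U\setminus Z$ contains both $\U\cap\B$ and $N\cap\B$, and it suffices to show that $U\setminus Z\subseteq K$.

{\bf Between the walls.} Let $G$ be the set of $\theta\in U$ such that for every $v\neq0$, some $x\in X$ satisfies $\langle g(\theta,x),v\rangle<0$. It is open by compactness of the unit sphere. By Theorem \ref{theorem directions}, it contains all points of $U\setminus Z$ which lie on no wall.

The set $K\cap G$ is open. Otherwise there would be a point $u\notin K$ so close to $K\cap G$ that a nearest point $\theta$ of $K$ lies in $G$. Choose $x$ with $\langle g(\theta,x),u-\theta\rangle<0$. For small $\tau>0$, the point $S^x_\tau\theta\in K$ is closer to $u$, a contradiction. Since $K$ is also closed, it contains every connected subset of $G$ which it meets.

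{\bf Across the walls.} Let $K^\circ$ be the interior of $K$. By Lemma \ref{lemma interior}, it meets $U\setminus Z$. As $U\setminus Z$ is connected, it remains to show that every $\theta\in U\setminus Z$ in the closure of $K^\circ$ belongs to $K^\circ$. We have just seen this if $\theta$ lies on no wall.

Otherwise, take a ball around $\theta$ which lies in $U$ and meets only one wall. The wall divides it into two open half-balls $B^+$ and $B^-$. The set $K^\circ$ meets one of them, say $B^+$. Since $B^+\setminus Z$ is a connected subset of $G$ which is dense in $B^+$, we get $\overline{B^+}\subseteq K$.

By Theorem \ref{theorem directions}, there is $x$ such that $-g(\theta,x)$ points into $B^-$. For small $\tau>0$, the local diffeomorphism $S^x_\tau$ maps a non-empty open subset of $B^+$ into $B^-$. Thus $K^\circ$ meets $B^-$, and $\overline{B^-}\subseteq K$ by the same argument. Hence $\theta\in K^\circ$.
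\end{proof}

\end{document}
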